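# The Probabilistic Chase Is Church–Rosser

Claude

*Autonomous unpublished manuscript*

## Abstract

The chase of relational database theory has a unique result, whatever the order of its rules. This paper proves the corresponding statement for probability distributions. Start from any finite table, zeros allowed, and apply the marginalize-product-join mappings of a set of dependencies in any order that neglects none of them. The tables converge geometrically to a limit that does not depend on the order. Its support is the relational chase of the initial support, and it is the unique maximum-likelihood fit of the initial table under the dependencies. The theorem holds for all log-linear dependencies, cyclic ones included. It is the counterpart, for maximum-likelihood projections, of Csiszár's theorem on iterative fitting. For full conditional independencies, we also show that finitely many steps suffice on all tables exactly when the set is equivalent to a single acyclic dependency.

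## 1 INTRODUCTION

A relation that violates a set of join dependencies can be repaired by applying their project-join mappings until nothing changes. The result is the least relation that contains the given one and satisfies the dependencies. This *Church–Rosser property* is the foundation of the chase [10].

Wong [13] carried the chase over to probabilistic reasoning, as part of a program of treating probabilistic models as generalized relational databases (see also [14]). He associated a *marginalize-product-join mapping* with each generalized acyclic join dependency (GAJD), and used the resulting rules on symbolic tableaux. For the Church–Rosser property he appealed to the relational argument, which determines the rows that are present. When the mappings act on an actual distribution, they also change the probabilities of existing rows, and one mapping can undo the work of another. The relational argument does not say whether these numbers converge, or whether their limit depends on the order of the rules.

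We answer both questions, and determine when the process is finite.

1. Every order in which each rule recurs leads to the same limit. This limit is the closest distribution that satisfies the dependencies, in the sense of maximum likelihood. Convergence is geometric, at an explicit rate that depends only on the number of tuples and the least positive initial probability (Theorem 1).
2. A set of full conditional independencies admits a finite chase for every distribution exactly when it is equivalent to one GAJD (Theorem 2).

The first result concerns a general statistical procedure: fit one log-linear model by maximum likelihood, fit a second model to the fitted table, and so on. Csiszár [6] proved convergence of the opposite procedure, in which prescribed marginals are imposed in turn. Recent extensions such as [12] keep to his direction. There the decreasing quantity is $D(P^*\|P_t)$, where $P^*$ is the intended limit, and this keeps the iterates $P_t$ away from unwanted zeros. Here it is $D(P_t\|P^*)$, which stays finite as entries of $P_t$ vanish. The boundary of the simplex contains additional fixed points, and the difficulty is to show that the chase is never drawn to one. Single maximum-likelihood projections are well understood [7], but the standard theory of iterated Bregman projections [2] needs bounded level sets, which are absent here. We know of no earlier convergence proof.

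A similar boundary problem arises in the global attractor conjecture for chemical reaction networks. Invariant regions adapted to hyperplanes in logarithmic coordinates were introduced there by Craciun, Nazarov and Pantea [5] and by Craciun [4]. We also recall, without having verified a reference, that recent work on that problem obtains such regions from a minimum of affine functions whose active slope approximates the vector of logarithms. We use this device and claim no credit for it. The version we need is constructed in full, with explicit constants. Our treatment of arbitrary orders adapts the induction of Amemiya and Ando [1]. The closest relative of Theorem 2 is the result that only decomposable graphical models have rational maximum-likelihood estimates [8].

Section 2 describes dependencies as mappings and identifies the candidate limit. Section 3 proves convergence, and Section 4 treats termination. Section 5 concludes.

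## 2 DEPENDENCIES AS MAPPINGS

### 2.1 MARGINALIZE-PRODUCT-JOIN MAPPINGS

Let $\mathcal N$ be a finite set of attributes with finite domains. Let $\Omega$ be the set of tuples over $\mathcal N$, and let $N=|\Omega|\ge2$. For a distribution $P$ on $\Omega$, we write $P_X$ for its marginal on $X\subseteq\mathcal N$ and $H(P)$ for its entropy. The divergence is $D(P\|Q)=\sum_xP(x)\log(P(x)/Q(x))$. Logarithms are natural.

A *hypertree* $\mathbf R=\{R_1,\dots,R_k\}$ is a cover of $\mathcal N$, ordered so that for each $i>1$ there is $j(i)<i$ with $R_i\cap(R_1\cup\dots\cup R_{i-1})=R_i\cap R_{j(i)}$. Its mapping is

$$m_{\mathbf R}(P)=\frac{P_{R_1}\cdots P_{R_k}}{P_{R_2\cap R_{j(2)}}\cdots P_{R_k\cap R_{j(k)}}},\tag{1}$$

with value zero wherever the numerator vanishes. A distribution satisfies the GAJD $\otimes\mathbf R$ if $m_{\mathbf R}(P)=P$. Equivalently, $P$ is a product of nonnegative functions on the $R_i$ [9].

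A *full conditional independence* $A\perp B\mid W$, where $A,W,B$ partition $\mathcal N$, is the case $\mathbf R=\{A\cup W,\,B\cup W\}$.

### 2.2 LOG-LINEAR DEPENDENCIES

Let $V\subseteq\mathbb R^\Omega$ be a linear space containing the constant functions. The *fiber* of $P$ is the set of distributions $Q$ with $Q-P\perp V$. Let $m_V(P)$ be the distribution of maximum entropy in this fiber. We say that $P$ *satisfies* $V$ if $m_V(P)=P$.

For $T\subseteq\Omega$, let $V|_T$ be the space of restrictions to $T$, and put

$$\mathrm{cl}_V(T)=T\cup\{x:\ \text{some }u\perp V\text{ is nonnegative outside }T\text{ and has }u(x)>0\}.$$

The following facts are standard [6, 9].

**Lemma 1.** *Let $T=\mathrm{cl}_V(\operatorname{supp}P)$.*

*(a) $T$ is the union of the supports of the distributions in the fiber of $P$.*

*(b) A member $Q$ of the fiber equals $m_V(P)$ if and only if $\operatorname{supp}Q=T$ and $\log Q\in V|_T$.*

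*(c) The mapping $m_V$ is continuous on strictly positive distributions.*

It follows that $\mathrm{cl}_V$ is a closure operator, and that

$$H(m_V(P))-H(P)=D(P\|m_V(P)).\tag{2}$$

We call $V$ a *log-linear dependency* if it is spanned by 0/1-valued functions. Every hypergraph gives one, namely the span of the functions that depend on a single hyperedge. For a hypertree, Lemma 1(b) shows that $m_V$ is the mapping (1) and that $\mathrm{cl}_V$ is the relational project-join mapping.

A *circuit* of $V$ is a nonzero vector orthogonal to $V$ with minimal support. Every vector orthogonal to $V$ is a sum of circuits whose nonzero entries agree with it in sign [11]. By Cramer's rule, each circuit of a log-linear dependency can be scaled to an integer vector of $\ell_1$-norm at most

$$b=N!.$$

We always scale circuits in this way. The same bound holds for every $V|_T$.

### 2.3 THE COMPLETION OF A DISTRIBUTION

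Let $\mathbf C$ be a finite nonempty set of log-linear dependencies, and let $SAT(\mathbf C)$ be the set of distributions satisfying all of them. Given $P$, let $S$ be the least superset of $\operatorname{supp}P$ that is closed under every $\mathrm{cl}_V$, $V\in\mathbf C$. For GAJDs, $S$ is the relational chase of $\operatorname{supp}P$. Put

$$V_S=\bigcap_{V\in\mathbf C}V|_S .$$

Regard $P$ as a distribution on $S$. Its *completion* is $P^*=m_{V_S}(P)$.

**Lemma 2.** *The completion has support $S$ and lies in $SAT(\mathbf C)$. Every $Q\in SAT(\mathbf C)$ satisfies*

$$D(P\|Q)=D(P\|P^*)+D(P^*\|Q).\tag{3}$$

*Proof.* Let $S'=\operatorname{supp}P^*$, and let $u\perp V\in\mathbf C$ be nonnegative outside $S'$. Since $S$ is closed, $u$ vanishes outside $S$. Hence $u\perp V_S$. Since $S'$ is closed under $\mathrm{cl}_{V_S}$, the vector $u$ vanishes outside $S'$. Thus $S'$ is closed under every $\mathrm{cl}_V$, and $S'=S$. As $\log P^*\in V_S$, Lemma 1(b) gives $P^*\in SAT(\mathbf C)$.

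If $\operatorname{supp}Q$ does not contain $\operatorname{supp}P$, both sides of (3) are infinite. Otherwise the closed set $\operatorname{supp}Q$ contains $S$, and $(\log Q)|_S\in V_S$. Then $\langle P-P^*,\log P^*-\log Q\rangle=0$, which is (3). □

Thus $P^*$ is the unique minimizer of $D(P\|Q)$ over $Q\in SAT(\mathbf C)$.

## 3 THE CHASE

### 3.1 CHASE SEQUENCES

A *chase* of $P=P_0$ is a sequence $P_{t+1}=m_{V_t}(P_t)$ with $V_t\in\mathbf C$. A *round* is a block of consecutive steps, of any length, in which every member of $\mathbf C$ is used. A chase is *fair* if every member is used infinitely often.

Every $P_t$ is supported in $S$ and satisfies $P_t-P_0\perp V_S$. Consequently

$$D(P_t\|P^*)=H(P^*)-H(P_t),\tag{4}$$

and by (2) this quantity never increases.

*Example 1.* Let $\mathbf C=\{A_1\perp A_2\mid A_3,\ A_1\perp A_3\mid A_2\}$. Let $A_1=A_2$ be a fair sign, and let $A_3$ differ from it with probability $\delta\in(0,1/2)$. Both rules preserve the marginal on $A_2A_3$. They replace $f=E[A_1\mid A_2,A_3]$ by $E[f\mid A_3]$ and $E[f\mid A_2]$, respectively. After $t$ alternations, $f$ is $(1-2\delta)^t$ times $A_2$ or $A_3$. So no finite chase reaches $SAT(\mathbf C)$, and order $1/\delta$ steps are needed to halve $f$. □

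*Example 2.* Let $\mathbf C=\{A_1\perp A_3\mid A_2A_4,\ A_2\perp A_4\mid A_1A_3\}$. Over $\mathbb Z_5$, let $Q$ be the law of $A_j=y+jz$ with $y,z$ independent and uniform, and let $U$ be the uniform distribution. Both satisfy $\mathbf C$ and have uniform pair marginals.

Now give each attribute the domain $\mathbb Z_5^2$, and start from $P_0=(1-\epsilon)(Q\otimes Q)+\epsilon(U\otimes U)$. The completion is $U\otimes U$. But $Q\otimes U$ is also fixed by both rules, lies in the same $V_S$-fiber, and has greater entropy than $P_0$ for small $\epsilon$. Conservation and monotonicity alone do not exclude it as a limit. □

To exclude such limits we construct a concave function that certifies a lower bound on all entries. Its slopes come from the following tree.

### 3.2 A TREE OF EXPONENTS

**Lemma 3.** *Let $n\ge1$ and $h\ge8$ be integers, and let $w=h^{-5^n}$. There is a finite ordered tree, with all leaves at depth $n$, in which each node other than the root carries a closed interval, its* cell. *Calling the midpoint of a cell its* tag, *the following hold.*

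*(a) The cells of the children of a node abut from left to right, and the last has right endpoint at least 1. All tags lie in $[0,2]$.*

*(b) A first child has the same tag as its parent. The first child of the root has tag 0 and radius greater than $2w$.*

*(c) Along a branch, the radii are nondecreasing and lie in $[w,1/h]$.*

*(d) Let $r=(r_1,\dots,r_n)$ be the tags on a branch, and $\varrho(r)$ the radius at its leaf. If $u\in\mathbb Z^n$ and $\|u\|_1\le h$, then $\langle u,r\rangle=0$ or $|\langle u,r\rangle|\ge h\varrho(r)$.*

*Proof.* Put $h_n=h$ and $h_k=h_{k+1}^5$, so that $w=1/h_0$. Identify a node of depth $k$ with its tuple of tags $s=(s_1,\dots,s_k)$, and put $s_0=0$. Let $\lambda(s)$ be the minimum of 1 and the nonzero numbers $|\langle u,s\rangle|$ with $u\in\mathbb Z^k$ and $\|u\|_1\le h_k$. Let $\varepsilon(s)=\lambda(s)/h_k$. At the root, $\varepsilon=w$.

We construct the children of $s$ for $k<n$. Write $g=h_{k+1}$ and $\eta=\lambda(s)/g^3$. Call a number *critical* if it equals $\langle u,s\rangle/m$ for some $u\in\mathbb Z^k$ and integer $m\ge1$ with $\|u\|_1+m\le g$. The number $s_k$ is critical. The difference of two critical numbers is $\langle m'u-mu',s\rangle/(mm')$, where $\|m'u-mu'\|_1\le2g^2\le h_k$. Hence distinct critical numbers differ by at least $\lambda(s)/g^2=g\eta$.

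Center a cell of radius $\eta$ at each critical number that is at least $s_k$. Cut each gap between these cells into cells of radius between $\eta/(2g)$ and $\eta/g$. After the last critical cell, continue with cells of radius $\eta/g$. Keep the cells from the one centered at $s_k$ through the first whose right endpoint is at least 1. These are the cells of the children.

Let $\rho$ be the tag of a child. By the definition of critical numbers, $\lambda(s,\rho)$ is at least the smaller of $\lambda(s)$ and the distance from $\rho$ to the nearest critical number other than $\rho$. Thus $\lambda(s,\rho)\ge g\eta$ if $\rho$ is critical, and $\lambda(s,\rho)\ge\eta$ otherwise. In both cases

$$\varepsilon(s)\le\frac{\eta}{2g}\le\text{radius of }(s,\rho)\le\varepsilon(s,\rho).$$

These inequalities give (c) and (d). A child other than the first has left endpoint below 1, so all tags are at most 2. Finally, the first child of the root has radius $h_1^{-3}>2w$. □

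By (a)–(c), the tags along a branch are nondecreasing, and the cell of a first child contains the cell of its parent.

### 3.3 THE ENTRIES STAY AWAY FROM ZERO

Put $\Gamma=(8b)^{2\cdot5^N}$.

**Lemma 4.** *Let $T\subseteq\Omega$ and $0<\delta\le1/2$. Suppose a distribution on $T$ has all entries at least $\delta$. After any finite sequence of mappings $m_V$, where the $V\subseteq\mathbb R^T$ are log-linear dependencies, all entries are at least $\delta^\Gamma$.*

*Proof.* Take the tree of Lemma 3 with $n=|T|$ and $h=8b$. Put $L=w^{-2}\log(1/\delta)$. Then $e^{-L}\ge\delta^\Gamma$ and

$$e^{Lw}\ge2^{1/w}\ge3n/w.\tag{5}$$

For a branch $r$, write $[\alpha_k,\beta_k]$ for its cell at depth $k$, and put $c(r)=\sum_ke^{-L\beta_k}$. Define

$$F(Q)=\min_{r,\pi}\Big(\sum_{k=1}^n r_kQ(\pi(k))+c(r)\Big),$$

where $\pi$ ranges over the bijections from $\{1,\dots,n\}$ to $T$. The function $F$ is concave and continuous. Since $r$ is nondecreasing, the minimum is attained by any $\pi$ that lists the entries of $Q$ in nonincreasing order.

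*Step 1: a minimizing branch approximates the exponents.* Suppose all entries of $Q$ are at least $e^{-L}$. List them as $q_1\ge\dots\ge q_n$ and write $q_k=e^{-Lp_k}$, so that $0\le p_1\le\dots\le p_n\le1$. Let $r$ be any minimizing branch. We show that

$$\alpha_k-w\le p_k\le\beta_k+w\qquad(1\le k\le n).\tag{6}$$

Suppose $p_k>\beta_k+w$. The terms of depth at least $k$ then cost at least $e^{-L\beta_k}>e^{Lw}q_k$. Keep the first $k-1$ nodes of $r$, and at each depth $j\ge k$ choose a child whose right endpoint is at least $p_j$. The new terms cost at most $\sum_{j\ge k}(2q_j+q_j)\le3nq_k$. By (5), this contradicts minimality.

We prove the lower bound by induction on $k$. Suppose the node at depth $k$ is a first child. If $k=1$, the bound follows from $p_1\ge0$. If $k>1$, it follows from $p_k\ge p_{k-1}$ and $\alpha_k\le\alpha_{k-1}$.

Suppose instead that the node has a preceding sibling, with tag $\rho$, and that $p_k<\alpha_k-w$. Move to this sibling and continue through first children. All tags from depth $k$ onward become $\rho\le r_k-2w$, so the linear part falls by at least $2wq_k$. All the new right endpoints are at least $\alpha_k$, so $c$ rises by at most

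$$ne^{-L\alpha_k}<ne^{-Lw}q_k\le wq_k/3.$$

This again contradicts minimality, and (6) is proved. In particular,

$$|p_k-r_k|\le2\varrho(r)\qquad(1\le k\le n).\tag{7}$$

*Step 2: $Q$ maximizes $F$ on its fiber when $\log Q\in V$.* Keep the assumption $Q\ge e^{-L}$, and use $\pi$ to regard $p$ and $r$ as functions on $T$. Suppose $\log Q\in V$. Every circuit $u$ of $V$ has $\langle u,p\rangle=0$. By (7),

$$|\langle u,r\rangle|\le2b\varrho(r)<h\varrho(r).$$

Lemma 3(d) gives $\langle u,r\rangle=0$. Hence $r\in V$. Every $Q'$ in the fiber of $Q$ therefore satisfies

$$F(Q')\le\langle r,Q'\rangle+c(r)=\langle r,Q\rangle+c(r)=F(Q).\tag{8}$$

*Step 3: an invariant set.* Let $\mathbf 0$ be the branch of first children, whose tags are all zero. Let

$$K=\{Q:\ Q\ge e^{-L}\text{ and }F(Q)\ge c(\mathbf 0)\}.$$

This set is closed and convex. For $Q\in K$ the branch $\mathbf 0$ is minimizing, so (7) gives $p_n\le2/h<1$. Thus every member of $K$ has all entries *strictly* greater than $e^{-L}$.

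The set $K$ contains every $Q\ge\delta$. Indeed, such a $Q$ has $p_n\le w$. A branch other than $\mathbf 0$ has $\alpha_k>2w$ at its first nonzero tag, so by (6) it is not minimizing. In particular, $K$ contains the uniform distribution $U$.

Now let $P\in K$, and put $Q_\theta=m_V((1-\theta)U+\theta P)$ for $0\le\theta\le1$. This path is continuous, $Q_0=U$, and $\log Q_\theta\in V$. Whenever $Q_\theta\ge e^{-L}$, (8) and the convexity of $K$ give $Q_\theta\in K$. So the set of $\theta$ with $Q_\theta\in K$ is nonempty, closed and open in $[0,1]$. Hence $m_V(P)\in K$. □

We next allow the support to grow.

**Lemma 5.** *Let $\delta\le1/2$ be a positive lower bound on the positive entries of $P_0$. In any chase, all positive entries are at least $\mu=\delta^{\Gamma^{2N}}$.*

*Proof.* Divide the chase into at most $N$ phases of constant support. Within a phase with support $T$, the steps are mappings $m_{V|_T}$, so Lemma 4 applies. This settles the first phase.

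Suppose $P_{t+1}=m_V(P_t)$ begins a phase with support $T$, and the positive entries of $P_t$ are at least $\gamma\le1/2$. Decompose $P_{t+1}-P_t$ into circuits that agree with it in sign. For each $x\in T\setminus\operatorname{supp}P_t$, this gives a circuit $u^x$ that is supported in $T$, positive at $x$, and negative only on $\operatorname{supp}P_t$. The distribution

$$Q=P_t+\frac{\gamma}{2Nb}\sum_xu^x$$

lies in the fiber of $P_t$, and its entries on $T$ are at least $\gamma/(2Nb)\ge\gamma^\Gamma$. Since $P_{t+1}=m_V(Q)$, Lemma 4 bounds all positive entries in the new phase below by $\gamma^{\Gamma^2}$. The claim follows by induction on the phases. □

### 3.4 THE CHURCH–ROSSER PROPERTY

If the support does not grow during a round, it is closed under every rule and equals $S$. So after $N$ rounds every $P_t$ has support $S$ and entries at least $\mu$. We work in $\mathbb R^S$ with Euclidean distances, and write $V$ for $V|_S$. Two estimates are needed.

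First, let $E$ be a subspace. Suppose $P$ is positive, $P-Q\perp E$ and $H(Q)\ge H(P)$. Put $d=\operatorname{dist}(\log P,E)$. Then

$$D(Q\|P)+H(Q)-H(P)=\langle P-Q,\log P\rangle\le d\,\|P-Q\|_2 .$$

Pinsker's inequality gives $D(Q\|P)\ge\frac12\|P-Q\|_2^2$. Hence

$$\|P-Q\|_2\le2d,\qquad H(Q)-H(P)\le2d^2.\tag{9}$$

Second, let $E$ be an intersection of members of $\mathbf C$, or all of $\mathbb R^S$, and let $z\in V\in\mathbf C$. Then

$$\operatorname{dist}(z,E\cap V)\le\kappa\operatorname{dist}(z,E),\qquad\kappa=(Nb)^N.\tag{10}$$

To see this, choose a basis of $(E\cap V)^\perp$ from the circuits of the dependencies involved, and let $J$ be the matrix with these $\ell\le N$ rows. The singular values of $J$ are at most $Nb$. Their product is at least 1, since $\det JJ^{\mathsf T}$ is a positive integer. So the least of them is at least $(Nb)^{1-\ell}$. Also $\|Jz\|_2\le Nb\operatorname{dist}(z,E)$, which proves (10).

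Now consider one round, and let $\Delta$ be its total gain in entropy. By (2) and Pinsker's inequality, each step moves the distribution by at most $\sqrt{2\Delta}$. Start the round with $E=\mathbb R^S$. Call a step *fresh* if its space $V$ does not contain $E$, and after such a step replace $E$ by $E\cap V$. There are at most $N$ fresh steps, and at the end $E=V_S$.

Let $d_j$ be the distance of $\log P_t$ from $E$ just after the $j$th fresh step, with $d_0=0$. Until the next fresh step, all changes are orthogonal to $E$ and entropy does not fall. By (9), these changes move the distribution by at most $2d_j$ in total, however many there are. The logarithm is $1/\mu$-Lipschitz on $[\mu,1]$, so (10) gives

$$d_{j+1}\le\kappa\Big(d_j+\frac{2d_j+\sqrt{2\Delta}}{\mu}\Big).$$

With $a=4\kappa/\mu$, induction yields $d_j\le a^j\sqrt{2\Delta}$.

Apply (9) with $Q=P^*$ just after the last fresh step. Write $D_{\rm start}$ and $D_{\rm end}$ for the values of (4) at the two ends of the round. We obtain

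$$D_{\rm end}\le4a^{2N}\Delta=4a^{2N}(D_{\rm start}-D_{\rm end}).$$

Since $4\kappa\le1/\mu$, we have $1+4a^{2N}\le\mu^{-5N}\le\delta^{-\Gamma^{3N}}$. Each round therefore multiplies (4) by at most $1-\delta^{\Gamma^{3N}}$. Finally, (4) is at most $\log N$. We have proved the main theorem.

**Theorem 1.** *Let $\mathbf C$ be a finite set of log-linear dependencies, in particular any set of GAJDs, and let $P$ be any distribution. Every fair chase of $P$ converges to the completion $P^*$. The support of $P^*$ is the closure $S$ of $\operatorname{supp}P$, and $P^*$ is the unique minimizer of $D(P\|Q)$ over $Q\in SAT(\mathbf C)$.*

*If the positive entries of $P$ are at least $\delta$, where $0<\delta\le1/2$, then after $k\ge N$ rounds*

$$D(P_t\|P^*)\le(1-\delta^{\Lambda})^{k-N}\log N,$$

*where $\Lambda=\Gamma^{3N}=2^{2^{O(N)}}$ depends only on $N$.*

Since $P^*$ is determined by $P$ and $SAT(\mathbf C)$, logically equivalent sets of dependencies have the same limit, as in the relational case. For a fixed table size, the number of rounds needed for a given accuracy is polynomial in $1/\delta$. Example 1 shows that it cannot be polynomial in $\log(1/\delta)$.

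The theorem does not extend to embedded independencies.

*Example 3.* Let $A_1$ be a fair bit, let $A_3$ be an independent bit with $P(A_3=0)=3/4$, and let $A_2=A_1\oplus A_3$. The rule for $A_1\perp A_2\mid A_3$ produces a product distribution with $P(A_3=0)=3/4$. The maximum-likelihood rule for the embedded statement $A_1\perp A_2$ is $P\mapsto P(a_1)P(a_2)P(a_3\mid a_1,a_2)$. Applying it first, and then the other rule, produces the uniform distribution. Both results satisfy both statements. □

## 4 TESTING TERMINATION OF THE CHASE

In this section $\mathbf C$ consists of full conditional independencies, and equivalence of dependencies refers to all finite domains. We identify a member of $\mathbf C$ with its mapping, and call a finite composition of these mappings a *word*. A word that takes $P$ into $SAT(\mathbf C)$ takes it to $P^*$, by Theorem 1.

Let $G$ be a graph on $\mathcal N$. A statement $A\perp B\mid W$ is a *separation* of $G$ if no edge joins $A$ to $B$. A distribution *factorizes over* $G$ if it is a product of nonnegative functions on cliques. It then satisfies every separation. The maximal cliques of a chordal graph form a hypertree, and every GAJD is equivalent to one obtained in this way [3].

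The *coin* on $Z\subseteq\mathcal N$ is the distribution in which the attributes in $Z$ all equal one fair bit and the others are constant. It violates $A\perp B\mid W$ exactly when $Z$ meets both $A$ and $B$ and misses $W$.

### 4.1 CONSTRUCTING A FINITE CHASE

**Lemma 6.** *Let $G$ be chordal. Suppose every member of $\mathbf C$ is a separation of $G$, and every coin satisfying $\mathbf C$ factorizes over $G$. Then one word, independent of the domains, takes every distribution to one that factorizes over $G$.*

*Proof.* A *frame* consists of a set $M\subseteq\mathcal N$, a partition of $\mathcal N\setminus M$ into *flaps* $Y$, and a clique $K_Y\subseteq M$ for each flap. We require that every connected component of $G[Y]$ have neighborhood exactly $K_Y$. A distribution *fits* the frame if

$$P=P_M\prod_YP(Y\mid K_Y).$$

*Step 1: splitting a frame.* Suppose $M$ is not a clique. Choose a smallest $X\subseteq M$ whose removal disconnects $G[M]$. Every vertex of $X$ has a neighbor in every component of $G[M\setminus X]$, and $X$ is a clique by chordality.

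Let $Z$ consist of $M\setminus X$ and the flaps with $K_Y\not\subseteq X$. Because the $K_Y$ are cliques, $X$ separates the components of $G[M\setminus X]$ in $G$ as well. So the coin on $Z$ does not factorize. It therefore violates some $\sigma=(A\perp B\mid W)\in\mathbf C$.

As $Z$ misses $W$, we have $W\cap M\subseteq X$, and every flap meeting $W$ has $K_Y\subseteq X$. Every vertex of $Z$ is connected within $Z$ to $M\setminus X$. Hence $M\setminus X$ meets both $A$ and $B$, and each side contains a component of $G[M\setminus X]$. A vertex of $X$ is adjacent to both of these components, so it lies in $W$. Thus $W\cap M=X$.

Put $M_1=(A\cap M)\cup X$ and $M_2=(B\cap M)\cup X$. If $P$ fits the frame, then $W\setminus X$ is independent of $M$ given $X$. Consequently

$$(\sigma P)_M=P_{M_1}P_{M_2}/P_X.\tag{11}$$

We obtain a frame on $M_1$ by merging $B\cap M$, and all flaps whose clique meets $B$, into one flap with clique $X$. Every component of this new flap has neighborhood exactly $X$. A frame on $M_2$ is obtained symmetrically. A distribution fits both new frames if it fits the old one and satisfies $P_M=P_{M_1}P_{M_2}/P_X$.

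*Step 2: finished marginals are preserved.* Suppose $P$ fits a frame on $M$, and $P_M$ factorizes over $G[M]$. We claim that $(\tau P)_M=P_M$ for every $\tau=(A'\perp B'\mid W')\in\mathbf C$.

The marginal of $P$ on $M\cup W'$ is $P_M\prod_YP(Y\cap W'\mid K_Y)$. No clique meets both $A'$ and $B'$. So this marginal already satisfies $(A'\cap M)\perp(B'\cap M)\mid W'$, and $\tau$ leaves it unchanged.

*Step 3: induction.* Let $\mathcal P$ be a class of distributions that fit a frame on $M$, and let $\omega$ be a word. Call $(\mathcal P,\omega)$ *admissible* if

$$\omega\tau P\in\mathcal P\quad\text{and}\quad(\omega\tau P)_M=(\tau P)_M\qquad(P\in\mathcal P,\ \tau\in\mathbf C).$$

We prove by induction on $|M|$ that some composition of the mappings $\omega\tau$ gives every $P\in\mathcal P$ an $M$-marginal that factorizes over $G[M]$. If $M$ is a clique, there is nothing to do.

Otherwise take $\sigma,X,M_1,M_2$ from Step 1, and put

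$$\mathcal P'=\{P\in\mathcal P:\ P_M=P_{M_1}P_{M_2}/P_X\},\qquad\omega'=\omega\sigma\omega .$$

By (11), $\omega\sigma$ maps $\mathcal P$ into $\mathcal P'$ and preserves the marginals on $M_1$ and $M_2$. It follows that $(\mathcal P',\omega')$ is admissible for both new frames.

Apply $\omega\sigma$, then the composition supplied by induction for $M_1$, and then the one for $M_2$. By Step 2, the last stage preserves the $M_1$-marginal. The result lies in $\mathcal P'$ and both of its marginals factorize. Since $X$ is a clique, its $M$-marginal factorizes too. Each $\omega'\tau$ is the composition $(\omega\sigma)(\omega\tau)$, so the induction is complete.

The lemma is the case $M=\mathcal N$, with $\mathcal P$ the class of all distributions and $\omega$ the empty word. □

Suppose $\mathbf C$ is equivalent to a GAJD, with chordal graph $G$. The coin on any edge of $G$ satisfies the GAJD, so every member of $\mathbf C$ is a separation. Lemma 6 then gives one word that terminates on all distributions.

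### 4.2 THE CONVERSE

Now let $G$ join two attributes unless some member of $\mathbf C$ puts them on opposite sides. Give every attribute the domain $\mathbb Z_q$, where $q>|\mathcal N|$ is prime. Suppose the distributions that have a terminating chase form a set of positive Lebesgue measure. We show that $\mathbf C$ is equivalent to a GAJD.

There are countably many words, so one word $\Theta$ terminates on a set of positive measure. The condition $\Theta(P)\in SAT(\mathbf C)$ is a system of rational equations. It therefore holds for all positive $P$, and $\Theta(P)=P^*$ for these $P$.

For positive $P$ we have $S=\Omega$. In the usual decomposition of $\mathbb R^\Omega$ into interaction spaces [9], the space of $A\perp B\mid W$ consists of the interactions contained in $A\cup W$ or in $B\cup W$. Hence $V_\Omega$ consists of the interactions on cliques of $G$. So $\Theta(P)$ depends only on the clique marginals of $P$.

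Each rule is continuous on the closed simplex, because its value at $x$ is at most $P_W(x_W)$. Mixing with the uniform distribution and passing to the limit extends the last conclusion to all $P$. Since $\Theta$ fixes $SAT(\mathbf C)$, we obtain:

$$\text{two members of }SAT(\mathbf C)\text{ with the same clique marginals are equal.}\tag{12}$$

Suppose $G$ has a chordless cycle $A_1,\dots,A_\ell$ with $\ell\ge4$. Make all other attributes constant, and compare two distributions. In the first, the $A_j$ are independent and uniform. In the second, $A_j=y+jz$ with $y,z$ independent and uniform. They have the same clique marginals, since a clique contains at most two of the $A_j$.

The first clearly satisfies $\mathbf C$. So does the second. If $W$ contains two of the $A_j$, it determines all attributes. Otherwise the cycle vertices outside $W$ are connected and lie on one side. This contradicts (12), so $G$ is chordal.

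Let $\mathbf R$ be the hypertree of maximal cliques of $G$. Then $\otimes\mathbf R$ implies $\mathbf C$. If $P\in SAT(\mathbf C)$ on the domains $\mathbb Z_q$, then $m_{\mathbf R}(P)$ also satisfies $\mathbf C$ and has the same clique marginals. By (12), $P=m_{\mathbf R}(P)$. In particular, every coin satisfying $\mathbf C$ factorizes over $G$.

Lemma 6 now applies. Its word fixes every member of $SAT(\mathbf C)$, so $\mathbf C$ implies $\otimes\mathbf R$ on all domains. This establishes the following dichotomy.

**Theorem 2.** *Let $\mathbf C$ be a set of full conditional independencies.*

*(a) If $\mathbf C$ is equivalent to a single GAJD, then one finite sequence of its rules takes every distribution, on all finite domains, to its completion.*

*(b) Otherwise, when all domains have a common prime size $q>|\mathcal N|$, almost every distribution has no finite chase that reaches $SAT(\mathbf C)$.*

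*Case (a) holds exactly when the graph $G$ of unseparated pairs is chordal and $\mathbf C$ implies the GAJD of its maximal cliques.*

The last condition is an implication test of the kind studied in [13]. Thus the symbolic chase decides whether the numerical chase can be made finite.

## 5 CONCLUSION

The relational and probabilistic chases have the same structure. Each has a unique result, which is the closest object satisfying the dependencies, and the first is the support of the second. They differ in finiteness: for full conditional independencies, the probabilistic chase can always be completed in finitely many steps only when the set is equivalent to one acyclic dependency.

Two questions remain. We do not know the least possible exponent $\Lambda$ in Theorem 1, and our bound is probably far from it. We also do not know whether Theorem 2(a) holds when GAJDs with more than two components must be applied as indivisible rules.
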